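# Trading Respondents for Items: Minimax Recovery of DAGs Among Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed acyclic graph (DAG) among latent constructs is usually learned from categorical items, so both the number of respondents and the number of items limit what can be recovered. Zhang, Chen and Moustaki (2026a) proved that their pairwise-likelihood algorithm is consistent when the model is fixed and a nonconvex program is solved almost globally. We strengthen this to a finite-sample theorem with a matching lower bound. Consider $m$ latent variables with $q$ graded response items each, bounded in-degree, faithfulness margin $\lambda$, and smallest local eigenvalue $\omega$. The minimax sample size for recovering the Markov equivalence class is of order
$$\Big(1+\frac1{q\omega}\Big)^2\,\frac{\log m}{\lambda^2}.$$
This holds for all test lengths when the item parameters are known, and whenever $q\le4/\lambda$ or $\lambda\le\omega$ when they are estimated. Our estimator runs in polynomial time and needs no assumption on the accuracy of an optimizer. Bivariate margins cannot deliver this rate: in an explicit example, as $\lambda\to0$, every procedure based on them needs order $(\omega\lambda)^{-2}$ respondents, whatever the value of $q$.

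**Keywords:** Latent variables, causal discovery, minimax sample size, item response theory, pairwise likelihood, bias correction

## 1 Introduction

### 1.1 Background

Zhang, Chen and Moustaki (2026a), hereafter ZCM, study a linear Gaussian DAG whose nodes are seen only through a parametric measurement model. Their algorithm, DAG-CLIP, screens graphs by penalized pairwise likelihood and then deletes edges using an information criterion. Their Theorem 1 states that it returns the true Markov equivalence class with probability tending to one.

That theorem fixes the numbers of latent and manifest variables and confines the latent correlation matrix to a compact set of nonsingular matrices. It also requires regularity of every candidate graph, and it assumes that the screening objective is maximized to within $o_{\mathbb P}(n)$. It gives no rate.

A rate must account for a difficulty that is absent for observed nodes. A Gaussian sample partial correlation has error of order $n^{-1/2}$, however collinear the variables are. When the variables are measured with error, a small residual variance can be swamped by measurement noise. Small residual variances arise easily in a DAG. With unit disturbances, a path of $h$ edges with coefficient 2 ends in a node whose standardized residual variance is below $4^{-h}$. Longer tests reduce the noise, and we determine how many respondents they save.

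### 1.2 Contributions

Let $\lambda$ bound the relevant latent partial correlations from below, and let $\omega$ bound the eigenvalues of small latent correlation submatrices from below. We treat the in-degree bound as a constant.

1. For any regular measurement model, order $(\omega\lambda)^{-2}\log(m/\delta)$ observations suffice for exact recovery with probability $1-\delta$. Thus $m$ may be exponentially large in $n$, and no nonconvex problem over DAGs has to be solved.

2. With $q$ monotone items per construct, a new estimator lowers the requirement to order
$$\Big\{\Big(1+\frac1{q\omega}\Big)^2\frac1{\lambda^2}+\frac1{\omega\lambda}\Big\}\log\frac m\delta .$$
The second term is the cost of estimating the item parameters. It is absent when they are known, and it is dominated by the first when $q\le4/\lambda$ or $\lambda\le\omega$.

3. The first term is necessary for every estimator in the graded response model. Hence, for known items, latent nodes are as easy to learn as observed nodes exactly when $q\gtrsim1/\omega$.

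4. Procedures that use only the bivariate contingency tables can lose a factor of order $\min(q,1/\omega)^2$. These tables determine the pairwise likelihood, so the optimal rate requires statistics of higher order.

### 1.3 Related Literature

For observed Gaussian nodes, Kalisch and Bühlmann (2007) proved high-dimensional consistency of the PC algorithm under strong faithfulness. Wang et al. (2024) and Gao et al. (2025) obtained minimax rates for polytrees. Guarantees free of condition numbers are known for undirected models (Misra et al., 2020) and equal-variance DAGs (Daskalakis et al., 2025). Harris and Drton (2013) extended the PC analysis to rank correlations, at a polynomial cost in the smallest eigenvalue. Our first contribution follows their plug-in argument.

For latent nodes, the closest results are those of ZCM and their Gaussian counterpart (Zhang, Chen and Moustaki, 2026b). Earlier methods include those of Silva et al. (2006), Cui et al. (2018), Saeed et al. (2020) and Luo et al. (2021). Fan et al. (2017) gave high-dimensional rates for undirected latent Gaussian graphs with one indicator per node. To our knowledge, the dependence of the minimax sample size on test length and collinearity has not been determined before.

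Our estimator combines familiar devices. Its pilot uses tetrachoric correlations (Olsson, 1979), and its scores invert the test characteristic curve (Lord, 1980). Subtracting a model-implied bias is related to corrected factor scores (Croon, 2002), indirect inference (Gouriéroux et al., 1993) and panel bias correction (Hahn and Newey, 2004). Coordinatewise weights are used in generalized score matching (Yu et al., 2019). The new point is that this combination has small *relative* error even when the pilot's error exceeds the smallest latent eigenvalue.

Section 2 describes the model and Section 3 the method. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Model Framework and Identifiability

### 2.1 Model Framework

We use the model of ZCM. The latent vector $\eta\in\mathbb R^m$ satisfies $\eta=B^\top\eta+\zeta$, where $\zeta$ has independent centered Gaussian coordinates and the support of $B$ is a DAG $G^*$. The covariance matrix $\Phi^*$ of $\eta$ has unit diagonal. Each indicator depends on one known coordinate of $\eta$ through a parametric law, and the indicators are independent given $\eta$.

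We observe the indicators of $n$ independent respondents, with $n$ even. The target is the completed partially directed acyclic graph (CPDAG) $\mathcal C^*$ that represents the Markov equivalence class of $G^*$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal N$ for the standard normal distribution function. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{X^2/c^2}\le2\}$. For a positive definite matrix $\Gamma$, put
$$\rho_{ij}(\Gamma)=-\frac{(\Gamma^{-1})_{ij}}{\sqrt{(\Gamma^{-1})_{ii}(\Gamma^{-1})_{jj}}}.$$
With $T=S\cup\{i,j\}$, the latent partial correlation is $\rho_{ij\mid S}=\rho_{ij}(\Phi^*_{TT})$.

**Example 1 (Graded response and linear factor items).** Item $j$ of construct $k$ is a function of $a_{kj}\eta_k+e_{kj}$, where the errors $e_{kj}$ are independent standard normal variables. The function is a step function in the graded response model and is affine in the linear factor model. Splitting the response at a fixed value gives a binary item with success probability $\mathcal N(a_{kj}\eta_k-b_{kj})$. We assume that $A_0^{-1}\le a_{kj}\le A_0$ and $|b_{kj}|\le A_0$. A directly observed node yields any number of such items after simulated noise is added to it.

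### 2.2 Identifiability and Pilot Estimates

We use a quantitative form of identifiability, with a known constant $A\ge1$.

**Assumption 1 (Pilot).** The first $n/2$ observations yield a symmetric matrix $\widetilde\Phi$ with $\|\widetilde\Phi_{kl}-\Phi^*_{kl}\|_{\psi_2}\le A/\sqrt n$ for all $k,l$.

The next assumption is needed only to benefit from long tests.

**Assumption 2 (Monotone items).** For each $k$, there are $q$ indicators that can be recoded as binary variables $Y_{kj}$ with
$$\mathbb P(Y_{kj}=1\mid\eta_k=x)=\pi_{kj}(x;\alpha^*_{kj}).$$
The functions $\pi_{kj}$ are known and four times continuously differentiable in $x$. For all $x$ and all admissible $\alpha,\alpha'$,
$$\pi_{kj}'(x;\alpha)\ge A^{-1}e^{-Ax^2},\qquad \max_{1\le r\le4}|\pi_{kj}^{(r)}(x;\alpha)|\le A,$$
$$|\pi_{kj}(x;\alpha)-\pi_{kj}(x;\alpha')|\le A|\alpha-\alpha'|.$$
The first $n/2$ observations yield admissible estimates with $\big\||\widetilde\alpha_{kj}-\alpha^*_{kj}|\big\|_{\psi_2}\le A/\sqrt n$.

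We call the items *calibrated* if their parameters are known, and then take $\widetilde\alpha_{kj}=\alpha^*_{kj}$.

**Proposition 1 (Existence of a pilot).**

(i) In Example 1 with $q\ge3$, Assumptions 1 and 2 hold, with $A$ depending only on $A_0$.

(ii) More generally, suppose that for each $k\ne l$, some finite collection of bivariate margins has densities $F(\vartheta)$. Here $\vartheta$ lies in a known compact Euclidean set $\Theta_0$ and has $\Phi_{kl}$ as a coordinate. Suppose that $F$ is continuously differentiable into $L^1$ near $\Theta_0$, and that $F$ and its derivatives are one-to-one on $\Theta_0$. If the pairs $(F,\Theta_0)$ come from a finite list that does not depend on $m$, then Assumption 1 holds.

In (i) the pilot uses scalar root finding and explicit formulas. In (ii) it uses a grid search of bounded dimension.

## 3 Proposed Method

The method takes an in-degree bound $d$ and a margin $\lambda\in(0,1]$ as inputs. Its first step computes a matrix $\widehat\Gamma_T$ for every set $T$ of at most $d+2$ nodes. Its second step reads conditional independences from these matrices.

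### 3.1 Technical Tools

**Scores.** Let $\bar Y_k=q^{-1}\sum_jY_{kj}$, and define
$$\mu_k(x)=\frac1q\sum_j\pi_{kj}(x;\alpha^*_{kj}),\qquad \widetilde\mu_k(x)=\frac1q\sum_j\pi_{kj}(x;\widetilde\alpha_{kj}).$$
Both functions are strictly increasing. The score $\widetilde\mu_k^{-1}(\bar Y_k)$ estimates $\eta_k$. We apply $\mu$ and $\widetilde\mu$ to vectors coordinatewise.

**Gaussian weights.** Scores are unreliable in the tails, where items carry little information. We therefore weight them. Put $\kappa=16A$. For $y\in\mathbb R^T$ and $x_k=\widetilde\mu_k^{-1}(y_k)$, let
$$\chi_T(y)=e^{-\kappa|x|^2/4}\,x,\qquad H_T(y)=\chi_T(y)\chi_T(y)^\top.$$
Set $\chi_T(y)=0$ if some $y_k$ is outside the range of $\widetilde\mu_k$.

The weight $e^{-\kappa|x|^2/2}$ turns a centered normal law with covariance $\Phi^*_{TT}$ into one with covariance
$$\Sigma_T=\{(\Phi^*_{TT})^{-1}+\kappa I\}^{-1}.\tag{1}$$
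The off-diagonal precision entries are unchanged.

**Bias correction.** The matrix $H_T(\bar Y_T)$ has a bias of order $1/q$, which does not vanish with $n$. We estimate this bias by simulating from the pilot. The pilot's error then enters multiplied by $1/q$.

### 3.2 Step 1: Local Moment Matrices

The *basic version* sets $\widehat\Gamma_T=\widetilde\Phi_{TT}$ and uses $\kappa=0$. It needs only Assumption 1.

The *refined version* uses $\kappa=16A$. Let $\widetilde\Phi_T^+$ be the positive semidefinite matrix nearest to $\widetilde\Phi_{TT}$ in Frobenius norm. Draw $nq$ independent centered normal vectors $\eta_i^\circ$ with covariance $\widetilde\Phi_T^+$. Generate their items using $\widetilde\alpha$, and let $\bar Y_i^\circ$ be the resulting item means. Define
$$\widehat\Gamma_T=\frac2n\sum_{i>n/2}H_T(\bar Y_{i,T})-\frac1{nq}\sum_{i=1}^{nq}\Big\{H_T(\bar Y_i^\circ)-H_T\big(\widetilde\mu(\eta_i^\circ)\big)\Big\}.\tag{2}$$

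### 3.3 Step 2: Graph Search

We use the standard search of Spirtes et al. (2000), restricted to small conditioning sets.

**Algorithm 1.**

1. Compute the pilot and all matrices $\widehat\Gamma_T$ with $|T|\le d+2$.
2. For $|S|\le d$ and $T=S\cup\{i,j\}$, accept $S$ as a separator of $i,j$ if $\widehat\Gamma_T$ is positive definite and $|\rho_{ij}(\widehat\Gamma_T)|\le\lambda/(2+2\kappa)$.
3. Join $i$ and $j$ if they have no accepted separator. Otherwise record one, $S_{ij}$.
4. Orient each unshielded triple $i-k-j$ as $i\to k\leftarrow j$ if $k\notin S_{ij}$.
5. Apply the rules of Meek (1995), and return the result $\widehat{\mathcal C}_n$.

For fixed $d$, the refined version requires $O(m^{d+2}nq^2)$ elementary evaluations after the pilot has been computed.

## 4 Finite-sample Theory

Call $i,j$ *linked given* $S$ if one of the following holds in $G^*$:

- they are adjacent;
- they have a common child in $S$;
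- they have a common neighbor outside $S$ that is not a common child.

**Assumption 3 (Graph and signal).** Every node of $G^*$ has at most $d$ parents. If $|S|\le d$ and $i,j$ are linked given $S$, then $|\rho_{ij\mid S}|\ge\lambda$. If $|T|\le d+2$, then $\Phi^*_{TT}\succeq\omega I$, where $\omega>0$.

The middle condition is restricted strong faithfulness (Ramsey et al., 2006; Uhler et al., 2013). Linked pairs are d-connected, so every faithful model satisfies Assumption 3 for some $d,\lambda,\omega$. The algorithm does not use $\omega$.

**Theorem 1 (Exact recovery).** Suppose Assumptions 1 and 3 hold, with $m\ge2$, and let $0<\delta\le1/2$. There is a constant $C$, depending only on $A$ and $d$, such that $\mathbb P(\widehat{\mathcal C}_n=\mathcal C^*)\ge1-\delta$ in each of the following cases.

(a) The basic version is used and $n\ge C(\omega\lambda)^{-2}\log(m/\delta)$.

(b) Assumption 2 also holds, the refined version is used, and
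$$n\ge C\Big\{\Big(1+\frac1{q\omega}\Big)^2\frac1{\lambda^2}+\frac1{\omega\lambda}\Big\}\log\frac m\delta.\tag{3}$$
For calibrated items, the term $1/(\omega\lambda)$ can be omitted.

Theorem 1 rests on one proposition for each step. From here on, $c$ and $C$ denote positive constants that depend only on $A$ and $d$.

**Proposition 2 (Moment step).** Suppose Assumptions 1–3 hold, and let $m,\delta$ be as in Theorem 1. Put $\varepsilon=\sqrt{\log(m/\delta)/n}$. Put $\varepsilon_\alpha=0$ for calibrated items and $\varepsilon_\alpha=\varepsilon$ otherwise. Suppose $\varepsilon\le c$ and $\varepsilon_\alpha^2\le\omega$.

With probability at least $1-\delta$, for every $|T|\le d+2$ there is a positive diagonal matrix $D_T$ such that $\Gamma_T=D_T\Sigma_TD_T$ and the matrix in (2) satisfy
$$\big\|\Gamma_T^{-1/2}\widehat\Gamma_T\Gamma_T^{-1/2}-I\big\|\le C\Big\{\Big(1+\frac1{q\omega}\Big)\varepsilon+\frac{\varepsilon_\alpha^2}\omega\Big\}.\tag{4}$$

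**Proposition 3 (Search step).** Suppose Assumption 3 holds and $\kappa\ge0$. Suppose that, for every $|T|\le d+2$, the left side of (4) is at most $\lambda/\{10(1+\kappa)\}$ for some $\Gamma_T=D_T\Sigma_TD_T$ with $D_T$ positive diagonal. Then $\widehat{\mathcal C}_n=\mathcal C^*$.

The freedom to rescale by $D_T$ is what makes unknown item parameters tolerable. Their first-order effect is of size $\varepsilon$, which may exceed $\omega$. Up to a small relative error, however, this effect is a diagonal rescaling, and rescaling preserves partial correlations.

The consistency obtained by ZCM also follows. Fix a faithful model and any root-$n$ consistent $\widetilde\Phi$, such as the unrestricted pairwise likelihood estimator under their identifiability and regularity conditions. Run the basic version with $d=m-1$ and $\lambda=n^{-1/3}$. Proposition 3 gives $\mathbb P(\widehat{\mathcal C}_n=\mathcal C^*)\to1$, with no condition on a screening solution or on misspecified graphs. Under Assumption 1, Theorem 1 bounds the error probability by $\exp\{-\Omega(n^{1/3})\}$.

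We next show that the leading term of (3) cannot be improved.

**Theorem 2 (Lower bound).** Let each construct have $q$ items as in Example 1, with any fixed and known parameters. Let $m\ge3$, $d\ge2$, $\lambda\le1/4$, $\omega\le1/10$ and $\delta\le1/4$. If an estimator, possibly randomized, has error probability at most $\delta$ in every model satisfying Assumption 3, then
$$n\ge\frac1{100}\Big(1+\frac1{A_0^2q\omega}\Big)^2\frac1{\lambda^2}\log\frac{\lfloor m/3\rfloor}\delta .$$

The estimator in Theorem 2 may use the original ordinal or continuous responses. For $q\ge3$ and fixed $A_0,d$, Theorems 1 and 2 therefore show that the minimax sample size in Example 1 is of order
$$\Big(1+\frac1{q\omega}\Big)^2\frac{\log(m/\delta)}{\lambda^2},\tag{5}$$
provided that the items are calibrated or $\lambda\le\omega+2/q+1/(q^2\omega)$. The last inequality holds when $\lambda\le\omega$, and it holds for every $\omega$ when $q\le4/\lambda$.

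Finally, bivariate margins do not attain (5).

**Theorem 3 (Limit of pairwise statistics).** There is an absolute constant $c_0>0$ with the following property. Fix $q\ge1$ and $\omega\le1/25$. Let $m=4$ and $d=3$, and give each construct $q$ binary items with known response function $\mathcal N(x)$.

For all small $\lambda$, there are two models that satisfy Assumption 3 and have different CPDAGs. If $n\le c_0(\omega\lambda)^{-2}$, every procedure that uses only the bivariate contingency tables errs in one of these models with probability at least $1/4-o(1)$ as $\lambda\to0$.

In this setting, the refined version succeeds with probability $0.9$ from a sample that is smaller by a factor of order $\min(q,1/\omega)^2$. Theorem 3 applies to every method based only on polychoric correlations, or on the pairwise likelihood with a penalty that is fixed or computed from the tables. It does not formally cover the sandwich penalty of DAG-CLIP, which also uses fourth-order margins.

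## 5 Discussion

Formula (5) has a direct meaning for study design. While $q$ is well below $1/\omega$, doubling the test length is worth about as much as quadrupling the sample. Beyond that point, further items improve only the constant.

Several limitations remain. The guarantee concerns a new algorithm and not DAG-CLIP itself. We do not know the optimal cost of estimating item parameters when $\lambda$ is much larger than $\omega+1/(q^2\omega)$, so the bounds do not match in that range. Our constant grows at least exponentially with $d$, because the weights are multiplied over the nodes in a test. Finally, the results are theoretical, and we have not evaluated the method numerically.

## Appendix: Proofs

We use the following standard facts (Vershynin, 2018, Sections 2.5–2.8). The quantity $\|\cdot\|_{\psi_2}$ is a norm, and $\mathbb P(|X|>x\|X\|_{\psi_2})\le2e^{-x^2}$. A centered mean of $N$ independent variables with norms at most $K$ has norm $O(K/\sqrt N)$. If $X$ and $X'$ have norms at most $K$ and $0<x\le N$, a mean of $N$ independent copies of $XX'$ is within $O(K^2\sqrt{x/N})$ of its expectation with probability at least $1-2e^{-x}$.

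### A.1 Proof of Proposition 1

(i) The bounds on $\pi(x;a,b)=\mathcal N(ax-b)$ follow by differentiation. In particular, its derivative in $a$ is bounded because $a\ge A_0^{-1}$.

Index the binary items by $j$, and let $k_j$ be the construct of item $j$. Put
$$\ell_j=\frac{a_j}{\sqrt{1+a_j^2}},\qquad \tau_j=\frac{b_j}{\sqrt{1+a_j^2}}.$$
Then $\mathbb EY_j=1-\mathcal N(\tau_j)$. For $j\ne j'$, the mean $\mathbb EY_jY_{j'}$ is a bivariate normal orthant probability with thresholds $\tau_j,\tau_{j'}$ and correlation $R_{jj'}=\ell_j\ell_{j'}\Phi^*_{k_jk_{j'}}$.

The thresholds are bounded, and $|R_{jj'}|$ is bounded away from one, whatever the value of $\Phi^*$. The derivative of the orthant probability in $R_{jj'}$ is the bivariate normal density at the thresholds, which is bounded below on this range. Solving the empirical equations, with all quantities clipped to their known ranges, therefore estimates $\tau_j$ and $R_{jj'}$ with errors bounded by a constant times the errors of the sample means.

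For three items of one construct, $\ell_j^2=R_{jj'}R_{jj''}/R_{j'j''}$. For items of different constructs, $\Phi^*_{k_jk_{j'}}=R_{jj'}/(\ell_j\ell_{j'})$. All denominators are bounded away from zero, and $(a_j,b_j)$ is Lipschitz in $(\ell_j,\tau_j)$. Each clipped plug-in estimate thus has error bounded by a constant times the errors of boundedly many means of binary variables. This gives the required sub-Gaussian bounds.

(ii) We use a minimum-distance argument in the style of Yatracos (1985). Consider the normalized secants
$$\frac{F(\vartheta)-F(\vartheta')}{|\vartheta-\vartheta'|},\qquad \vartheta\ne\vartheta'\in\Theta_0.$$
Every sequence of them has a subsequence converging either to another secant or to a derivative of $F$ in a unit direction. Both kinds of limit are nonzero. The closure of the secants is therefore compact, and its elements have $L^1$ norm at least $2b$ for some $b>0$.

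Choose a finite $b$-net $g_1,\dots,g_N$ in this closure. Let $\psi_r$ be the sum, over the selected item pairs, of the sign of the corresponding component of $g_r$. If a secant is within $b$ of $g_r$, its pairing with these signs is at least $b$. Hence
$$b|\vartheta-\vartheta'|\le\max_r|\mathbb E_\vartheta\psi_r-\mathbb E_{\vartheta'}\psi_r|\le b'|\vartheta-\vartheta'|$$
for some finite $b'$. Minimize $\max_r|\bar\psi_r-\mathbb E_\vartheta\psi_r|$ over an $n^{-1/2}$-net of $\Theta_0$. The resulting error is at most a constant times $\max_r|\bar\psi_r-\mathbb E\psi_r|+n^{-1/2}$. Since the $\psi_r$ are bounded, Assumption 1 follows. ∎

### A.2 Two Lemmas

**Lemma 1.** For every pilot and every $|T|\le d+2$, the map $\chi_T$ is $C$-Lipschitz. The entries of $H_T$ have continuous derivatives up to order four on $\mathbb R^T$, all bounded by $C$.

*Proof.* Each entry of $H_T$ is a product of functions $\phi\circ\widetilde\mu_k^{-1}$, extended by zero, with $\phi(x)=x^re^{-8Ax^2}$ and $r\le2$. Differentiation in $y=\widetilde\mu_k(x)$ is the operator $\widetilde\mu_k'(x)^{-1}\,d/dx$. Applying it $j\le4$ times produces at most $2j-1\le7$ factors of $1/\widetilde\mu_k'$. By Assumption 2, these derivatives are bounded by
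$$C(1+|x|)^6e^{7Ax^2-8Ax^2}.$$
They are therefore bounded and tend to zero at both ends of the range of $\widetilde\mu_k$. The extension by zero has the stated smoothness. For $\chi_T$, apply the same argument with $\phi(x)=x^re^{-4Ax^2}$, $r\le1$, and one derivative. ∎

**Lemma 2.** Let $s\le d+2$, and let $g:\mathbb R^s\to\mathbb R$ have continuous derivatives up to order four bounded by $C$. For $\pi\in[0,1]^{s\times q}$, let $\bar Y$ be the vector of row means of independent Bernoulli$(\pi_{kj})$ variables, and let $\bar\pi=\mathbb E\bar Y$. Define
$$\mathcal B(\pi)=\mathbb Eg(\bar Y)-g(\bar\pi).$$
For distinct indices $u=(k,j)$ and $w=(l,j')$,
$$|\partial_u\mathcal B|\le Cq^{-2},\qquad|\partial_u^2\mathcal B|\le Cq^{-2},\qquad|\partial_u\partial_w\mathcal B|\le Cq^{-3}.$$

*Proof.* The function $\mathbb Eg(\bar Y)$ is affine in each $\pi_u$, which gives the second bound. Its derivative in $\pi_u$ is the expected change in $g$ when $Y_u$ moves from zero to one. Thus
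$$\partial_u\mathcal B=q^{-1}\{\mathbb E\,\partial_kg(Z)-\partial_kg(\bar\pi)\},$$
where $Z$ is $\bar Y$ with $Y_u$ replaced by an independent uniform variable on $[0,1]$. Replacing both $Y_u$ and $Y_w$ gives
$$\partial_u\partial_w\mathcal B=q^{-2}\{\mathbb E\,\partial_k\partial_lg(Z)-\partial_k\partial_lg(\bar\pi)\}.$$
In both cases $|\mathbb EZ-\bar\pi|\le2/q$ and $\mathbb E|Z-\bar\pi|^2\le C/q$. A first-order Taylor expansion with quadratic remainder bounds each expression in braces by $C/q$. ∎

### A.3 Proof of Proposition 2

By the triangle inequality for $\|\cdot\|_{\psi_2}$ and a union bound, with probability at least $1-\delta/2$,
$$\max_{k,l}|\widetilde\Phi_{kl}-\Phi^*_{kl}|\le C\varepsilon,\qquad\max_k\frac1q\sum_j|\widetilde\alpha_{kj}-\alpha^*_{kj}|\le C\varepsilon_\alpha.\tag{6}$$
Condition on a pilot satisfying (6). Then $\sup_x|\mu_k(x)-\widetilde\mu_k(x)|\le C\varepsilon_\alpha$ for every $k$.

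Fix $T$ of size $s\le d+2$, drop the subscript $T$, and write $\Phi=\Phi^*_{TT}$. Since $\|\Phi\|\le s$, definition (1) gives
$$\Phi/(1+\kappa s)\preceq\Sigma\preceq\Phi,\qquad(1+\kappa s)^{-1}\le\Sigma_{kk}\le\kappa^{-1}.\tag{7}$$
Let $\xi$ be centered normal with covariance $\Sigma$, and let $z=\det(I+\kappa\Phi)^{-1/2}\in[c,1]$. Multiplying densities shows that
$$\mathbb E\{e^{-\kappa|\eta|^2/2}g(\eta)\}=z\,\mathbb Eg(\xi)\tag{8}$$
whenever either side is defined.

**Error in the item parameters.** Put $f(x)=H(\widetilde\mu(x))=e^{-\kappa|x|^2/2}xx^\top$ and $h_k=(\mu_k-\widetilde\mu_k)/\widetilde\mu_k'$. Then $|h_k(x)|\le C\varepsilon_\alpha e^{Ax^2}$. Lemma 1, Taylor's theorem and the chain rule give, uniformly in $x$,
$$H(\mu(x))=f(x)+\sum_kh_k(x_k)\,\partial_kf(x)+O(\varepsilon_\alpha^2).$$
Writing $e_k$ for the coordinate vectors, we have
$$\partial_kf(x)=e^{-\kappa|x|^2/2}\big(e_kx^\top+xe_k^\top-\kappa x_kxx^\top\big).$$

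Let $E$ be the diagonal matrix with $E_{kk}=\mathbb E\{\xi_kh_k(\xi_k)\}/\Sigma_{kk}$. By (7), $2A\Sigma_{kk}\le1/8$, so $\mathbb E\{\xi_k^2h_k(\xi_k)^2\}\le C\varepsilon_\alpha^2$. In particular, $\|E\|\le C\varepsilon_\alpha$.

Since $\mathbb E(\xi\mid\xi_k)=\Sigma e_k\xi_k/\Sigma_{kk}$, we have $\mathbb E\{h_k(\xi_k)\xi\}=E_{kk}\Sigma e_k$. Hence (8) gives
$$\mathbb EH(\mu(\eta))=z(\Sigma+E\Sigma+\Sigma E)+R+O(\varepsilon_\alpha^2),$$
where
$$R=-z\kappa\sum_k\mathbb E\{\xi_kh_k(\xi_k)\xi\xi^\top\}.$$
Cauchy–Schwarz and $\mathbb E(u^\top\xi)^4=3(u^\top\Sigma u)^2$ imply $|u^\top Ru|\le C\varepsilon_\alpha u^\top\Sigma u$ for every $u$.

Define $D=\sqrt z\,(I+E)$ and $\Gamma=D\Sigma D$. Because $\|E\Sigma E\|\le C\varepsilon_\alpha^2$,
$$\mathbb EH(\mu(\eta))=\Gamma+R+O(\varepsilon_\alpha^2).\tag{9}$$
For small enough $\varepsilon$, we have $\|E\|\le1/2$. Then $D$ is positive and $\Gamma\succeq c\omega I$. Writing $u=(I+E)u-Eu$ and using $\varepsilon_\alpha^2\le\omega$ gives
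$$u^\top\Sigma u\le\frac2z\,u^\top\Gamma u+C\varepsilon_\alpha^2|u|^2\le Cu^\top\Gamma u.$$
Together with (7), this shows that
$$\Gamma\succeq c\omega I,\qquad\Sigma\preceq\Phi\preceq C\Gamma.\tag{10}$$
By (9) and (10),
$$\big\|\Gamma^{-1/2}\{\mathbb EH(\mu(\eta))-\Gamma\}\Gamma^{-1/2}\big\|\le C(\varepsilon_\alpha+\varepsilon_\alpha^2/\omega).\tag{11}$$

**Bias from a finite number of items.** Apply Lemma 2 to an entry of $H$. Let $\pi(x)$ and $\widetilde\pi(x)$ be the arrays of success probabilities under $\alpha^*$ and $\widetilde\alpha$. Put
$$b(x)=\mathcal B(\pi(x)),\qquad\widetilde b(x)=\mathcal B(\widetilde\pi(x)).$$
The corresponding entry of $\mathbb E\widehat\Gamma-\mathbb EH(\mu(\eta))$ is $\mathbb Eb(\eta)-\mathbb E\widetilde b(\eta^\circ)$.

The first bound of Lemma 2 and (6) give $\sup_x|b(x)-\widetilde b(x)|\le C\varepsilon_\alpha/q$. The chain rule and all three bounds give
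$$\sup_x|\partial_k\partial_l\widetilde b(x)|\le C(q^2q^{-3}+q\,q^{-2})\le C/q.$$

Take $\eta$ and $\eta^\circ$ independent, and let $\eta_t=\sqrt t\,\eta+\sqrt{1-t}\,\eta^\circ$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\widetilde b(\eta_t)=\frac12\sum_{k,l}(\Phi-\widetilde\Phi^+)_{kl}\,\mathbb E\,\partial_k\partial_l\widetilde b(\eta_t).$$
Projection onto the positive semidefinite cone does not increase the Frobenius distance to $\Phi$. The derivative is therefore at most $C\varepsilon/q$ in absolute value. Consequently,
$$\|\mathbb E\widehat\Gamma-\mathbb EH(\mu(\eta))\|\le C\varepsilon/q.\tag{12}$$

**Sampling error.** Given $\eta$, each $\bar Y_k$ is a mean of $q$ independent binary variables. Hence $\big\||\bar Y-\mu(\eta)|\big\|_{\psi_2}\le C/\sqrt q$. By Lemma 1 and $\chi(\widetilde\mu(\eta))=e^{-\kappa|\eta|^2/4}\eta$,
$$|u^\top\chi(\bar Y)|\le|u^\top\eta|+C|u|\{|\bar Y-\mu(\eta)|+\varepsilon_\alpha\}.$$
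For $u=\Gamma^{-1/2}e_k$, (10) gives $u^\top\Phi u\le C$ and $|u|^2\le C/\omega$. Since $\varepsilon_\alpha^2\le\omega$,
$$\|u^\top\chi(\bar Y)\|_{\psi_2}^2\le C\Big(1+\frac1{q\omega}\Big).$$
Apply the bound for means of products to each entry of $\Gamma^{-1/2}H(\bar Y)\Gamma^{-1/2}$. A union bound over the at most $Cm^{d+2}$ sets and entries shows the following, with probability at least $1-\delta/4$. For all $T$, the first average in (2), centered and multiplied on both sides by $\Gamma^{-1/2}$, has norm at most $C\{1+1/(q\omega)\}\varepsilon$.

Since $H$ is Lipschitz, each entry of a simulated summand in (2) has sub-Gaussian norm at most $C/\sqrt q$. There are $nq$ such summands. With probability at least $1-\delta/4$, their average is within $C\varepsilon/q$ of its expectation for all $T$.

By (10), this last error and the error in (12) each contribute at most $C\varepsilon/(q\omega)$ to (4). Adding (11) and the first sampling error proves the proposition. ∎

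### A.4 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* Let $K=(\Phi^*_{TT})^{-1}$, so that $K_{ii}\ge1$. Diagonal rescaling preserves partial correlations, and therefore
$$\rho_{ij}(\Gamma_T)=-\frac{K_{ij}}{\sqrt{(K_{ii}+\kappa)(K_{jj}+\kappa)}}.$$
This is zero if $\rho_{ij\mid S}=0$. It has absolute value at least $\lambda/(1+\kappa)$ if $i,j$ are linked given $S$.

Let $\tau\le1/10$ be the left side of (4), and put $\tau'=\tau/(1-\tau)$. Then $\widehat\Gamma_T$ is positive definite. Inversion gives, for all $a,b\in T$,
$$|(\widehat\Gamma_T^{-1}-\Gamma_T^{-1})_{ab}|\le\tau'\sqrt{(\Gamma_T^{-1})_{aa}(\Gamma_T^{-1})_{bb}}.$$
It follows that
$$|\rho_{ij}(\widehat\Gamma_T)-\rho_{ij}(\Gamma_T)|\le\frac{2\tau'}{1-\tau'}\le4\tau<\frac\lambda{2+2\kappa}.$$
Thus $S$ is accepted whenever $\rho_{ij\mid S}=0$, and it is rejected whenever the pair is linked given $S$.

Adjacent nodes are linked given every set. Nonadjacent nodes are independent given the parents of the later one in a topological order, and this set has size at most $d$. The skeleton is therefore correct.

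For an unshielded triple $i-k-j$, the pair $i,j$ is not linked given $S_{ij}$. Hence $k\notin S_{ij}$ exactly when $k$ is a collider, so the v-structures are correct. Meek's rules recover the CPDAG from its skeleton and v-structures (Meek, 1995). ∎

*Proof of Theorem 1.* For (a), take $\kappa=0$ and $\Gamma_T=\Phi^*_{TT}$. The first bound in (6) uses only Assumption 1, and it makes the left side of (4) at most $C\varepsilon/\omega$. Proposition 3 applies under the stated sample size.

For (b), condition (3) with a large constant gives $\{1+1/(q\omega)\}\varepsilon\le c\lambda$ and $\varepsilon_\alpha^2\le c\omega\lambda$. For calibrated items, the second inequality is automatic. Propositions 2 and 3 complete the proof. ∎

### A.5 Proof of Theorem 2

Both lower bounds use the following construction. Put $v=5\omega$ and $\gamma=\sqrt{1-v}$. Take a standard normal vector $\xi$ of one or two parent nodes, and add two nodes
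$$\gamma\ell^\top\xi+\sqrt v\,\zeta,\qquad\gamma\ell'^\top\xi+\sqrt v\,\zeta'.\tag{13}$$
Here $\ell,\ell'$ are unit vectors. The pair $(\zeta,\zeta')$ is independent of $\xi$ and is jointly normal, with standard margins and correlation $\theta\in[0,1/4]$. Denote the resulting correlation matrix by $\Phi_\theta$.

Only the entry between the two added nodes depends on $\theta$, and it changes by $v\theta$. Their partial correlation given $\xi$ is $\theta$. They are joined by an edge exactly when $\theta\ne0$.

Let $J$ map the latent vector to $\sqrt v(\zeta,\zeta')$, and let $R_\theta$ be the correlation matrix of $(\zeta,\zeta')$. Then
$$\Phi_\theta^{-1}=\operatorname{diag}(I,0)+v^{-1}J^\top R_\theta^{-1}J.$$
Since $\|J\|^2\le3$ and $\|R_\theta^{-1}\|\le4/3$, we obtain $\|\Phi_\theta^{-1}\|\le1+4/v\le5/v$. Thus $\Phi_\theta\succeq\omega I$.

For Theorem 2, use one parent, labeled 1, and take $\ell=\ell'=1$. All marginal correlations are at least $1/2$. Writing $r_\theta=1-v(1-\theta)$ for the correlation of nodes 2 and 3, we have
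$$\rho_{12\mid3}=\rho_{13\mid2}=\gamma\sqrt{\frac{1-\theta}{1+r_\theta}}\ge\frac14,\qquad\rho_{23\mid1}=\theta.$$
Both the fork $\theta=0$ and the complete DAG $\theta=\lambda$ therefore satisfy Assumption 3.

Take $r=\lfloor m/3\rfloor$ independent triples, leaving any other nodes isolated. Under $P_0$, all triples are forks. Under $P_a$, for $1\le a\le r$, only triple $a$ has $\theta=\lambda$. These $r+1$ models have distinct CPDAGs.

Revealing the underlying responses $a_{kj}\eta_k+e_{kj}$ can only increase Kullback–Leibler divergences. For these responses, a sufficient statistic is $\eta$ plus independent normal noise with variances
$$\Big(\sum_ja_{kj}^2\Big)^{-1}\ge\sigma^2:=\frac1{A_0^2q}.$$
Let $V$ be the covariance of this statistic on triple $a$ under $P_0$. Let $x_1,x_2,x_3$ be the eigenvalues of $V^{-1/2}(\Phi_\lambda-\Phi_0)V^{-1/2}$.

In the coordinates $(\xi,\zeta,\zeta')$, we see that $\Phi_\lambda-\Phi_0\succeq-\lambda\Phi_0$. Hence $x_i\ge-1/4$. Also $V\succeq(\omega+\sigma^2)I$ and $\|\Phi_\lambda-\Phi_0\|_F^2=2v^2\lambda^2$. For one respondent,
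$$\mathrm{KL}(P_a\|P_0)\le\frac12\sum_i\{x_i-\log(1+x_i)\}\le\frac12\sum_ix_i^2\le\frac{25\lambda^2}{(1+\sigma^2/\omega)^2}.\tag{14}$$

Let $\mathcal E_a$ be the event that the estimator returns the CPDAG of $P_a$. These events are disjoint, and their union over $a\ge1$ has probability at most $\delta$ under $P_0$. Some $a$ therefore satisfies $P_0(\mathcal E_a)\le\delta/r$ and $P_a(\mathcal E_a)\ge3/4$. Data processing gives
$$n\,\mathrm{KL}(P_a\|P_0)\ge\frac34\log\frac r\delta-\log2\ge\frac14\log\frac r\delta,$$
where the last step uses $r/\delta\ge4$. Combining this with (14) proves the theorem. ∎

### A.6 Proof of Theorem 3

Use (13) with parents 1 and 2, with $\ell=(3/5,4/5)$ for node 3, and with $\ell'=(4/5,3/5)$ for node 4. Here $v\le1/5$. The two models have $\theta=0$ and $\theta=\lambda$.

**Both models satisfy Assumption 3.** At $\theta=0$, the only vanishing partial correlations are $\rho_{12}$ and $\rho_{34\mid12}$. To check this, consider first a parent and a child given only the other child. Their conditional covariance is a positive multiple of
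$$3-4\cdot\tfrac{24}{25}\gamma^2\qquad\text{or}\qquad4-3\cdot\tfrac{24}{25}\gamma^2,$$
and neither vanishes for $4/5\le\gamma^2\le1$. Every remaining case is a nonzero multiple of a coefficient, a product of coefficients, or a sum of positive products.

In the second model, $\rho_{34\mid12}=\lambda$ and $\rho_{12}=0$. By continuity, all other partial correlations exceed $\lambda$ in absolute value once $\lambda$ is small. The eigenvalue condition was proved in Section A.5.

**Quadratic statistics carry little information.** Put $g=\mathcal N-1/2$. We claim that, at $\theta=0$, the 15 monomials of degree at most two in $g(\eta_1),\dots,g(\eta_4)$ are linearly independent for every $v\in[0,1/5]$.

For $v>0$, this follows because $\eta$ has full support. For $v=0$, a linear relation would extend by analyticity to all $\xi\in\mathbb C^2$. Take $\xi=\mathrm iR(5,20)$, so that $\eta=\mathrm iR(5,20,19,16)$, and let $R\to\infty$. We have $\log|g(\mathrm iy)|\sim y^2/2$. The logarithmic growth rate of each monomial is therefore given by a sum of at most two of $25,400,361,256$, with repetition allowed. These 15 sums are distinct, so no nontrivial relation is possible.

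By continuity and compactness in $v$, the covariance matrix of the 14 nonconstant monomials has all eigenvalues at least an absolute constant $c_1>0$.

Let $Z\in\mathbb Z^N$ list all binary responses of one respondent and all products of two distinct responses. The bivariate tables are equivalent to $S_n=\sum_iZ_i$. Write $\nu_\theta$ and $V_\theta$ for the mean and covariance of $Z$, and $\dot\nu$ for the derivative of $\nu_\theta$ at zero.

For any $u$, the conditional mean $\mathbb E(u^\top Z\mid\eta)$ is a polynomial of degree at most two in the $g(\eta_k)$. Let $Q$ be its coefficient of $g(\eta_3)g(\eta_4)$. Then
$$u^\top V_0u\ge\operatorname{Var}\{\mathbb E(u^\top Z\mid\eta)\}\ge c_1Q^2.$$
Only the joint law of $(\eta_3,\eta_4)$ varies with $\theta$ among the bivariate latent margins. Gaussian integration by parts therefore gives
$$|u^\top\dot\nu|=v|Q|\,\mathbb E\{g'(\eta_3)g'(\eta_4)\}\le v|Q|.$$
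Taking the supremum over $u$ yields, for every $q$,
$$\dot\nu^\top V_0^{-1}\dot\nu\le v^2/c_1.\tag{15}$$

**The tables are hard to distinguish.** Set $c_0=c_1/25$, and let $\lambda\to0$ with $n\le c_0(\omega\lambda)^{-2}$. By passing to subsequences, we may assume that $\sqrt n\lambda\to h\le\sqrt{c_0}/\omega$ and that $n$ is either bounded or divergent. If $n$ is bounded, the total variation distance between the two laws of $S_n$ tends to zero.

Suppose $n\to\infty$. The response patterns with at most two ones show that the support of $Z$ contains zero and generates $\mathbb Z^N$. For fixed $q$, every pattern has probability bounded below uniformly in $\theta\in[0,1/4]$.

We apply the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22). For such a bounded lattice vector, it implies that the law of $S_n$ is within $o(1)$ in total variation of the normal law with mean $n\nu_\theta$ and covariance $nV_\theta$, rounded to $\mathbb Z^N$. The convergence is uniform in $\theta$. Indeed, the lower bound on the atoms bounds the characteristic function of $Z$ in modulus by $e^{-b|t|^2}$ on $[-\pi,\pi]^N$, for one $b>0$. Since $Z$ is bounded, the Fourier inversion proof is then uniform.

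Rounding cannot increase total variation, and $\sqrt n(\nu_\lambda-\nu_0)\to h\dot\nu$ while $V_\lambda\to V_0$. By Pinsker's inequality and (15), the limiting distance between the two laws of $S_n$ is at most
$$\frac h2\sqrt{\dot\nu^\top V_0^{-1}\dot\nu}\le\frac{hv}{2\sqrt{c_1}}\le\frac12.$$
The two error probabilities of any procedure based on $S_n$ thus sum to at least $1/2-o(1)$. ∎

## References

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Croon, M. (2002). Using predicted latent scores in general latent structure models. In *Latent Variable and Latent Structure Models*. Erlbaum.

Cui, R., Groot, P., Schauer, M. and Heskes, T. (2018). Learning the causal structure of copula models with latent variables. *UAI*.

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

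Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society B*, 79, 405–421.

Gao, M., Wang, Y. and Aragam, B. (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics*, 8, S85–S118.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, 72, 1295–1319.

Harris, N. and Drton, M. (2013). PC algorithm for nonparanormal graphical models. *Journal of Machine Learning Research*, 14, 3365–3383.

Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8, 613–636.

Lord, F. M. (1980). *Applications of Item Response Theory to Practical Testing Problems*. Erlbaum.

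Luo, X. G., Moffa, G. and Kuipers, J. (2021). Learning Bayesian networks from ordinal data. *Journal of Machine Learning Research*, 22(266), 1–44.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Olsson, U. (1979). Maximum likelihood estimation of the polychoric correlation coefficient. *Psychometrika*, 44, 443–460.

Ramsey, J., Zhang, J. and Spirtes, P. (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.

Saeed, B., Belyaeva, A., Wang, Y. and Uhler, C. (2020). Anchored causal inference in the presence of measurement error. *UAI*.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2006). Learning the structure of linear latent variable models. *Journal of Machine Learning Research*, 7, 191–246.

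Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 436–463.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y., Gao, M., Tai, W. M., Aragam, B. and Bhattacharyya, A. (2024). Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 768–774.

Yu, S., Drton, M. and Shojaie, A. (2019). Generalized score matching for non-negative data. *Journal of Machine Learning Research*, 20(76), 1–70.

Zhang, S., Chen, Y. and Moustaki, I. (2026a). DAG-CLIP: A DAG learning framework in the presence of latent variables. arXiv:2610.06086.

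Zhang, S., Chen, Y. and Moustaki, I. (2026b). Data-driven learning of directed acyclic graphs in Gaussian linear structural equation models with latent variables. arXiv:2610.27873.
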